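\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{The Price of Exact Integer Sums in Resilient Hierarchical Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning needs the integer sum of quantized models. Secure aggregation usually obtains it by computing modulo a number larger than that sum. Weng et al.\ studied the resulting cost in a cyclic network with $K$ clients, $K$ relays, $d$ relays per client, $s$ stragglers and dealer-supplied keys. They found that linear schemes need about $\frac{d}{d-s}\log (Kq)$ bits from each client per $q$-ary entry. For $0\le s<d<K$, we determine the rate region of this network over all schemes, to within a gap per node that does not depend on $K$. Rates are entropies, decoding is exact, security is perfect, and clients do not collude. The optimal client rate is $\Theta\big(\frac{\log K+d\log q}{d-s}\big)$, so for fixed $d,q$ and large $K$, linear schemes lose a factor of $d$. When the server may collude with $1\le t\le d-s$ relays, we determine the tradeoff among the client, relay and source key rates, again to within a gap per node independent of $K$. The schemes split each input over the integers into shares with infinite mean and bounded entropy.
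\end{abstract}

\section{Introduction}
\subsection{Integer Sums in Hierarchical Federated Learning}
In hierarchical federated learning, clients reach the server through relays that combine their messages. Secure aggregation (SA) requires that the relays learn nothing and that the server learn only the sum of the models. Each entry of a quantized model takes $q$ values, but a sum of $K$ such entries takes $K(q-1)+1$ values. Masking in a group of that size raises a client's upload from $\log q$ to about $\log q+\log K$ bits per entry \cite{bonawitz}. With coarse quantization and many clients, the second term dominates. We ask how much of it is necessary, and which nodes have to pay it.

\subsection{Information-Theoretic Secure Aggregation}
The limits of SA have been studied for star networks \cite{zhaosun}, for clustered and cyclic relay networks \cite{zhangtree,zhangcyclic}, and for relay networks with collusion or dropouts \cite{xu,li}. These works take the inputs and the sum in the same finite field, so the $\log K$ term does not appear. Weng et al.\ \cite{weng} required the true integer sum, in a cyclic network with unreliable links. For linear schemes over $\mathbb F_p$ with $p>K(q-1)$, they obtained the client rate $\frac{d}{d-s}\log p$ and the relay rate $\frac1{d-s}\log p$. Their converse does not cover nonlinear schemes.

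For arbitrary protocols, Data, Prabhakaran and Prabhakaran \cite{data} showed that securely adding two bits over the integers takes $\log 3$ bits on each link to the receiver. Our converse builds on their device of changing the input distribution. Other approaches to integer or real sums use a torus \cite{torus}, accept statistical leakage \cite{liss}, or let servers interact to convert Boolean shares to arithmetic ones \cite{prio}. Here there is neither leakage nor interaction.

Our starting point is a fact from probability. If random variables have no mean, their marginals need not determine the constant to which they can add up. Puccetti, Rigo, Wang and Wang \cite[Example~2.6]{puccetti} gave an explicit example, following Chen and Shepp \cite{chen}. Lemma~\ref{lem:two} adapts their doubling construction, and Lemma~\ref{lem:many} extends the phenomenon to the joint law of all shares but one. We also use gradient coding \cite{tandon,ye}, LT codes \cite{raptor}, and the conversion of replicated shares into codewords \cite{cdi}.

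\subsection{Our Contributions}
We work in the cyclic network of \cite{weng} with $d<K$, and drop the assumption of linearity.
\begin{itemize}
\item We determine all four communication and key rates to within $O(\frac d{d-s}\log q)$ bits per node, with an absolute constant.
\begin{itemize}
\item The coefficient of $\log K$ in the optimal client rate is $\frac1{d-s}$. For linear schemes it is $\frac d{d-s}$.
\item Once $d\log q\ge\log K$, perfect security increases the client rate by at most a constant factor.
\end{itemize}
\item For a server that colludes with $1\le t\le d-s$ relays, we determine the region of client, relay and source key rates to within $O_d(\log q)$ bits per node. The communication rates of \cite{weng}, with $p$ replaced by $K(q-1)+1$, form one exact corner of this region.
\item We give one converse proof for both settings. It holds for arbitrary encoders and block lengths.
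\end{itemize}

\section{Problem Formulation}
Fix integers $q\ge2$ and $0\le s<d<K$, and put
\[
r=d-s,\qquad N=K(q-1)+1 .
\]
Note that $K<N\le\min\{Kq,q^K\}$. Logarithms are binary, and node indices are read modulo $K$. Client $k$ is connected to the relays $\cR_k=\{k,\dots,k+d-1\}$, so relay $m$ hears the clients $\cU_m=\{m-d+1,\dots,m\}$.

Client $k$ holds an input $\Theta_k\in\{0,\dots,q-1\}^L$ and a discrete key $S_k$, which includes any private randomness. A trusted dealer draws the keys jointly, independently of the inputs. The relays and the server hold no keys. The messages are
\[
X_{m,k}=f_{m,k}(\Theta_k,S_k),\qquad X_m=(X_{m,k})_{k\in\cU_m},\qquad Y_m=f_m(X_m),
\]
for arbitrary functions $f_{m,k}$ and $f_m$. As in \cite{weng}, a relay that misses an incoming message stays silent, and its own message may also be lost. Write $\Theta=(\Theta_k)_k$, $Y=(Y_m)_m$, and $\Theta_+=\sum_k\Theta_k\in\Z^L$.

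\textbf{Correctness.} For every input, any $K-s$ of the messages $Y_m$ determine $\Theta_+$ with probability one.

\textbf{Security.} For every input distribution,
\begin{align}
I(\Theta;X_m)&=0 &&\text{for all }m,\label{eq:relay}\\
I\big(\Theta;Y,(X_m)_{m\in\cT}\,\big|\,\Theta_+\big)&=0&&\text{for all }\cT\subseteq[K]\text{ with }|\cT|\le t.\label{eq:server}
\end{align}
The model of \cite{weng} is the case $t=0$. Condition \eqref{eq:relay} says that $X_m$ has the same law for every fixed input. Condition \eqref{eq:server} says that the law of the coalition's view depends on the input only through its sum. It is therefore equivalent to impose both conditions for independent uniform inputs alone.

\textbf{Performance metrics.} As in \cite{weng}, costs are entropies. We express them in bits per entry:
\[
R_1=\frac{\sum_{m,k}H(X_{m,k})}{KL},\quad
R_2=\frac{\sum_mH(Y_m)}{KL},\quad
R_S=\frac{\sum_kH(S_k)}{KL},\quad
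R_\Sigma=\frac{H(S_1,\dots,S_K)}{L}.
\]
By \eqref{eq:relay}, these do not depend on the input distribution. A tuple is achievable if it lies in the closure of the tuples that dominate the rates of some correct and secure scheme. Independent schemes can be run on disjoint sets of entries, so time sharing is allowed. In particular, time sharing among the $K$ rotations of a scheme equalizes the loads of the clients, and those of the relays.

\section{Main Results}
\begin{theorem}\label{thm:one}
Let $t=0$. Every achievable tuple satisfies
\begin{equation}\label{eq:outer1}
R_1\ge\frac{\max\{\log N,\ d\log q\}}{r},\qquad
R_2\ge\frac{\log N}{r},\qquad
\min\Big\{R_S,\frac{R_\Sigma}K\Big\}\ge\Big(1-\frac dK\Big)\frac{\log N}{r}.
\end{equation}
Conversely, the tuple
\begin{equation}\label{eq:inner1}
R_1=R_2=R_S=\frac{R_\Sigma}{K}=\frac{\log N}{r}+\Delta
\end{equation}
is achievable with $\Delta=61\frac dr\log q$. If $d$ divides $K$, it is achievable with $\Delta=\frac dr(\log q+13)$.
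\end{theorem}

\begin{remark}
Since $\log N\le K\log q$, the two sides differ by at most $62\frac dr\log q$ per node. Uniformly in all four parameters, the least client rate is
\[
R_1^*=\Theta\Big(\frac{\log K+d\log q}{d-s}\Big).
\]
The term $\frac dr\log q$ is needed even without security. For fixed $d,s,q$, the ratio of the linear rate $\frac dr\log p$ to $R_1^*$ tends to $d$ as $K\to\infty$, where $p$ is the least admissible prime.
\end{remark}

\begin{theorem}\label{thm:two}
Let $1\le t\le r$, and leave $R_S$ unconstrained. Put $R_0=\min\{R_1,R_2,R_\Sigma/(K-d)\}$. Every achievable triple $(R_1,R_2,R_\Sigma)$ satisfies
\begin{equation}\label{eq:outer2}
rR_0\ge\log N,\qquad \frac td\,R_1+(r-t)R_0\ge\log N .
\end{equation}
Conversely, if a triple satisfies \eqref{eq:outer2}, then $(R_1+\Delta,R_2+\Delta,R_\Sigma+K\Delta)$ is achievable, where $\Delta=c_d\log q$ and $c_d$ depends only on $d$. Moreover, the communication rates $(R_1,R_2)=(\frac dr\log N,\frac1r\log N)$ are achievable with no gap.
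\end{theorem}

\begin{remark}
The least relay rate is thus exactly $\frac1r\log N$ for all $0\le t\le r$, whether or not $N$ is prime. For $t\ge1$, this relay rate forces $R_1\ge\frac dr\log N$. If the relays may send more, the least client rate is
\[
\frac{d}{t+(r-t)d}\,\log N+O_d(\log q).
\]
At $t=r$, the achievable communication rates are exactly those with $R_1\ge\frac dr\log N$ and $R_2\ge\frac1r\log N$.
\end{remark}

\section{Achievability}
\subsection{Example}
The following lemma writes a bit, plus noise known to the dealer, as a sum of two integers. Each integer alone reveals nothing about the bit.

\begin{lemma}\label{lem:two}
Let $G,G',\beta$ be independent, where $\beta$ is a fair bit and $\Pr(G=j)=\Pr(G'=j)=2^{-j}$ for $j\ge1$. For $c\in\{0,1\}$, define
\[
(J,a,b)=\begin{cases}
(G,\beta,1-\beta),&c=1,\\
(G-1,1,1),&c=0,\ G\ge2,\\
(G',0,0),&c=0,\ G=1.
\end{cases}
\]
Then
\begin{equation}\label{eq:double}
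(2^J-1)a+(2^J-1)b=c+(2^G-2).
\end{equation}
For either value of $c$, both $(J,a)$ and $(J,b)$ have the law of $(G,\beta)$, whose entropy is $3$ bits.
\end{lemma}
\begin{IEEEproof}
In the three cases, both sides of \eqref{eq:double} equal $2^G-1$, $2^G-2$ and $0$, respectively. The claim about the laws is clear for $c=1$. For $c=0$, the event $G\ge2$ has probability $1/2$, and conditionally on it $G-1$ has the same law as $G'$.
\end{IEEEproof}

Take $q=2$, $s=0$ and $L=d\ge2$, with $d\mid K$. Assign entry $j$ to the relays $m\equiv j\pmod d$. There are at least two such relays, and their sets $\cU_m$ partition the clients. For entry $j$, the scheme is as follows.
\begin{itemize}
\item Client $k$ applies Lemma~\ref{lem:two} to its bit and sends $(J_k,a_k,b_k\oplus\kappa_k)$ to its relay for that entry. Here $\kappa_k$ is a one-bit pad.
\item The dealer draws masks $M_m\in\Z_{K+1}$ for $m\equiv j$, uniformly subject to $\sum_mM_m=-\sum_k(2^{G_k}-2)$. The key of client $m$ includes $M_m$ and the $d$ pads used at relay $m-1$. The client passes these to relay $m$.
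\item Relay $m$ sends $M_m+\sum_{k\in\cU_m}(2^{J_k}-1)a_k$ modulo $K+1$. It also forwards the pairs $(J_k,b_k\oplus\kappa_k)$ and the pads it received.
\end{itemize}
The server decrypts the bits $b_k$ and adds $\sum_k(2^{J_k}-1)b_k$ to the masked sums. By \eqref{eq:double}, it obtains entry $j$ of $\Theta_+$. A relay sees only pairs $(J_k,a_k)$ and independent uniform symbols. The server learns only the pairs $(J_k,b_k)$ and the sum. The rates are
\[
R_1=5+\frac{\log(K+1)}d,\qquad R_2=4+\frac{\log(K+1)}d .
\]
For $K=10^6$ and $d=20$, the pair $(R_1,R_2)$ is about $(6,5)$, compared with about $(20,1)$ for the optimal linear scheme.

\subsection{General Scheme for Theorem~\ref{thm:one}}
\subsubsection{Rationale}
A linear scheme puts a long mask on each of a relay's $d$ incoming links. In the example, a relay receives one long mask and everything else is short. We keep this structure and add resilience to stragglers. In this subsection, $K,d,s,q$ are fixed and $L\to\infty$.

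To split an entry $\theta\in\{0,\dots,q-1\}$, add to the key a uniform $u\in\{0,\dots,q-1\}$. Write $\theta+u=v+qc$ with $0\le v<q$, and apply Lemma~\ref{lem:two} to the carry $c$. Put
\[
A=v+q(2^J-1)a,\qquad B=q(2^J-1)b,\qquad \phi=u+q(2^G-2).
\]
Then $\phi$ depends only on the key, and
\begin{equation}\label{eq:split}
A+B=\theta+\phi,\qquad 0\le A<q\,2^{Ja}.
\end{equation}
The variable $v$ is uniform, and Lemma~\ref{lem:two} applies conditionally on $u$. Hence neither the law of $(v,J,a)$ nor that of $(J,b)$ depends on $\theta$. Client $k$ splits its entries with independent keys, and we write $A_k,B_k,\phi_k,J_k,b_k$ for the resulting vectors.

Encoding $A_k$ with a generic code modulo $N$ would make the messages long again. We therefore use codes whose outputs are sums of few entries.

\begin{lemma}\label{lem:sparse}
Fix integers $n\ge n'\ge1$. There are $0/1$ matrices $F_1,\dots,F_n$, each with $L$ columns and at most $L/n'+o(L)$ rows, such that any $n'$ of the vectors $F_iw$ determine $w\in\Z_N^L$, and
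\[
H(F_iA_k)\le(\log q+8)L/n'+o(L).
\]
\end{lemma}
\begin{IEEEproof}
We use \cite[Lemma~4]{raptor}, which states the following. For $\epsilon>0$, let $\omega_0=\lceil4(1+\epsilon)/\epsilon\rceil$. Draw $0/1$ rows independently, each uniform given its weight $\omega$, where $\Pr(\omega=i)$ is proportional to $\epsilon/2+\epsilon^2/4$ for $i=1$, to $\frac1{i(i-1)}$ for $2\le i\le\omega_0$, and to $1/\omega_0$ for $i=\omega_0+1$. Then, with probability tending to one, peeling decoding from $(1+\epsilon/2)L+1$ rows recovers all but at most $\frac{\epsilon L}{4(1+\epsilon)}$ entries. Peeling only subtracts known entries from sums, so it works over $\Z_N$.

Since $\Pr(\omega>j)\le1/j$,
\[
\mathbb E\log\omega\le\sum_{j\ge1}\frac1j\log\Big(1+\frac1j\Big)\le1+\log e\sum_{j\ge2}j^{-2}<2 .
\]
Give each $F_i$ a total of $\lceil((1+\epsilon/2)L+1)/n'\rceil$ such rows. For large $L$, there is an outcome in which every choice of $n'$ matrices leaves at most $\epsilon L$ entries unknown, and in which $\log\omega$ averages at most $2$ within each matrix. Append to every $F_i$ the unit rows of all entries left unknown by some choice. This adds at most $\binom n{n'}\epsilon L$ rows and makes recovery exact. Now let $\epsilon\to0$ slowly with $L$.

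For a row of weight $\omega$, let $Z$ be the positive part of $\max Ja-\lceil\log\omega\rceil$, with the maximum taken over the entries in that row. We have $\Pr(Ja\ge i)=2^{-i}$ for $i\ge1$, so $\Pr(Z\ge i)\le2^{-i}$. Thus $\mathbb EZ\le1$, and hence $H(Z)\le2$. By \eqref{eq:split}, the row's output is a nonnegative integer below $2q\omega^22^Z$. Its entropy is therefore at most $\log q+2\log\omega+4$. Summing over the rows proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:gc}
Let $g=\lceil\sqrt d\rceil$. There are $0/1$ matrices $E_{m,k}$ of size $n_m\times L$, for $k\in\cU_m$, with the following properties. For all $w_1,\dots,w_K\in\Z_N^L$, any $K-s$ of the vectors $\sum_{k\in\cU_m}E_{m,k}w_k$ determine $\sum_kw_k$. Furthermore,
\begin{align}
\frac1{KL}\sum_{m,k}H(E_{m,k}A_k)&\le2\,\frac dr(\log q+8)+o(1),\label{eq:gc1}\\
\frac1{KL}\sum_mn_m&\le\frac1r+\frac dr\cdot\frac{12g}K+o(1).\label{eq:gc2}
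\end{align}
If $d\mid K$, the factor $2$ in \eqref{eq:gc1} and the term containing $g$ in \eqref{eq:gc2} can be dropped.
\end{lemma}
\begin{IEEEproof}
Number the nodes $1,\dots,K$. If $d\mid K$, call every client regular. Otherwise, call client $k$ regular when $k\le K-d+1$. A regular client has exactly one relay in each residue class modulo $d$.

Apply Lemma~\ref{lem:sparse} with $(n,n')=(d,r)$. A relay in class $j$ reports the sum of $F_jw_k$ over its regular clients. Adding the reports of class $j$ gives $F_j$ applied to the sum over all regular clients. At least $r$ classes contain no straggler, so that sum is determined.

Divide the remaining clients, of which there are at most $d-1$, into at most $g$ blocks of at most $g$ consecutive clients. Apply Lemma~\ref{lem:sparse} with $(n,n')=(K,r')$, where $r'=\lceil r/2\rceil$, to get $F_1',\dots,F_K'$. For each block contained in $\cU_m$, relay $m$ reports the sum of $F_m'w_k$ over the block. For each block only partly contained in $\cU_m$, it reports separately the vector $F'_mw_k$ of each member that it hears.

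If $r'$ surviving relays hear a whole block, they determine its sum. Otherwise, each member of the block is reported separately by at least $r-r'+1\ge r'$ surviving relays, and the sum is again determined.

All reports are linear, and stacking them defines $E_{m,k}$. The vector $E_{m,k}A_k$ is a single $F_jA_k$ or $F'_mA_k$ padded with zeros, which gives \eqref{eq:gc1}. The interval $\cU_m$ cuts at most two blocks, so relay $m$ makes at most $3g$ reports about the remaining clients. Each has at most $2L/r+o(L)$ entries, and at most $2d$ relays hear those clients. This gives \eqref{eq:gc2}.
\end{IEEEproof}

\subsubsection{General Scheme}
Besides the splitting keys, the dealer draws the following.
\begin{itemize}
\item Vectors $M_1,\dots,M_K\in\Z_N^L$, uniform subject to $\sum_kM_k=-\sum_k\phi_k$. Put $\widetilde M_m=\sum_{k\in\cU_m}E_{m,k}M_k$.
\item Independent uniform pads $\kappa_k\in\{0,1\}^L$.
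\item Ramp shares $\sigma_1,\dots,\sigma_K$ of $(\kappa_k)_k$. Over a fixed binary field with at least $K$ elements, form polynomials of degree less than $K-s$ whose constant terms are fresh and uniform and whose other coefficients hold the pads. The share $\sigma_m$ lists their values at the $m$th field element.
\end{itemize}
Any $K-s$ shares determine the pads, while one share is uniform and independent of them. Since $K\ge d+1$, the length of a share is
\begin{equation}\label{eq:ramp}
\frac{KL}{K-s-1}+O(1)\le\frac{2d}{r}L+O(1).
\end{equation}
The key $S_k$ consists of client $k$'s splitting keys, $\kappa_k$, $\widetilde M_k$ and $\sigma_k$.

Client $k$ writes the entries of $J_k$ in unary and appends $b_k\oplus\kappa_k$. This string has expected length $3L$. The client encodes it into $d$ pieces with a $(d,r)$ Reed--Solomon code. Each piece has expected length $3L/r+O(1)$, and hence entropy at most $3L/r+o(L)$. To each $m\in\cR_k$, the client sends one piece and $E_{m,k}A_k$. To relay $k$, it also sends $\widetilde M_k$ and $\sigma_k$.

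Relay $m$ forwards its pieces and $\sigma_m$, together with
\begin{equation}\label{eq:report}
\widetilde M_m+\sum_{k\in\cU_m}E_{m,k}A_k=\sum_{k\in\cU_m}E_{m,k}(A_k+M_k)\pmod N .
\end{equation}

\subsubsection{Achievability Proof}
Any $K-s$ relays deliver the pads and at least $r$ pieces from every client, so the server learns every $B_k$. By Lemma~\ref{lem:gc} and \eqref{eq:split}, it also learns
\begin{equation}\label{eq:total}
\sum_k(A_k+M_k)=\Theta_+-\sum_kB_k\pmod N .
\end{equation}
This determines $\Theta_+$, whose entries lie in $\{0,\dots,N-1\}$. For the two security conditions, fix the input.

\textit{Relay Security:} The view of relay $m$ is a function of $(A_k,J_k)_{k\in\cU_m}$ and of
\[
(b_k\oplus\kappa_k)_{k\in\cU_m},\qquad \sigma_m,\qquad (M_k)_{k\in\cU_m}.
\]
Given all the splitting keys, the three displayed variables are independent and uniform. For the last one, this uses $d<K$. The law of $(A_k,J_k)_{k\in\cU_m}$ does not depend on the input. This proves \eqref{eq:relay}.

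\textit{Server Security:} By \eqref{eq:report}, the whole of $Y$ is a function of $(J_k,b_k)_k$, the pads and their shares, and $(A_k+M_k)_k$. The law of $(J_k,b_k)_k$ does not depend on the input. The pads and shares are independent of the other variables listed. Given the splitting keys, $(A_k+M_k)_k$ is uniform on the solutions of \eqref{eq:total}. That set depends only on $\Theta_+$ and $(J_k,b_k)_k$. Hence the law of $Y$ depends only on $\Theta_+$.

\textit{Metrics:} We have $g\le\min\{K,2\sqrt K\}$ and $\log K\le1.07\sqrt K$, so $\frac{12g}{K}\log N\le12\log q+26$. By \eqref{eq:gc2} and \eqref{eq:ramp}, the average length of $(\widetilde M_m,\sigma_m)$ is at most $(R'+o(1))L$ bits, where
\[
R'=\frac{\log N}r+\frac dr(12\log q+28).
\]
The splitting keys and pads of a client take $\log q+6$ bits per entry. In the limit, therefore,
\[
R_1\le R'+\frac dr(2\log q+19),\qquad R_2\le R'+\frac{3d}r,\qquad \frac{R_\Sigma}K\le R_S\le R'+\log q+6 .
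\]
Each bound exceeds $\frac1r\log N$ by at most $\frac dr(14\log q+47)\le61\frac dr\log q$. If $d\mid K$, we can take $R'=\frac1r\log N+\frac{2d}r$, and the first bound becomes $R_1\le R'+\frac dr(\log q+11)$. This proves \eqref{eq:inner1} in both cases.

\subsection{General Scheme for Theorem~\ref{thm:two}}
\subsubsection{Rationale}
A server that colludes with a relay can combine information about both parts of \eqref{eq:split}. We now give each client one share for every set of $t$ of its relays, and hide that share from that set. This requires integer shares that remain private when all but one are revealed.

\begin{lemma}\label{lem:many}
For every $n\ge2$, there is a pair of random vectors $\alpha^0,\alpha^1\in\Z^n$ with finite joint entropy such that
\begin{enumerate}
\item[(i)] $\sum_i\alpha^1_i=1+\sum_i\alpha^0_i$ with probability one;
\item[(ii)] for every $j$, the vectors $(\alpha^0_i)_{i\ne j}$ and $(\alpha^1_i)_{i\ne j}$ have the same law.
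\end{enumerate}
\end{lemma}

Taking expectations shows that such vectors cannot be integrable. We construct them with a finite moment of order $1/2$.

\begin{IEEEproof}
Identify a signed measure $f$ on $\Z^n$ with the series $\sum_xf_xz_1^{x_1}\cdots z_n^{x_n}$. We work in the Banach algebra of such series with norm
\[
\|f\|=\sum_x|f_x|\,(1+|x|_1)^{1/2}.
\]
Put $\bar f(z)=f(z,\dots,z)$, which is the image of $f$ under summation of the coordinates. For a positive integer $h$, put $f^{[h]}=f(z_1^h,\dots,z_n^h)$, so that $\|f^{[h]}\|\le\sqrt h\,\|f\|$. Let $\cI$ be the set of series that vanish whenever one variable is set to $1$. It is a closed ideal, it is preserved by $f\mapsto f^{[h]}$, and it contains $\Pi=\prod_i(z_i-1)$. We shall find nonzero, nonnegative $\mu_0,\mu_1$ of finite norm with
\begin{equation}\label{eq:goal}
\bar\mu_1=z\bar\mu_0,\qquad \mu_1-\mu_0\in\cI .
\end{equation}

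\emph{Step 1: a signed solution.} Let $\Lambda$ be the Taylor polynomial of $\ln z$ at $z=1$ of degree $n$. Since $\ln z=\frac12\ln z^2$, there is a polynomial $P$ with
\[
\Lambda(z)-\tfrac12\Lambda(z^2)=(z-1)^nP(z).
\]
Define
\[
\lambda=\sum_{j\ge0}2^{-j}\big(\Pi\cdot P(z_1)\big)^{[2^j]}.
\]
The $j$th term has norm $O(2^{-j/2})$, so the series converges and $\lambda\in\cI$. The series for $\bar\lambda$ telescopes to $\Lambda$. Because $\Lambda$ has a simple zero at $1$, there are polynomials $P_1,P_2$ with $P_1\Lambda+P_2(z-1)^n=z-1$. Then
\[
\nu=P_1(z_1)\lambda+P_2(z_1)\Pi
\]
lies in $\cI$ and satisfies $\bar\nu=z-1$.

\emph{Step 2: positivity.} For odd $h$, put
\[
U=\frac1h\sum_{|j|\le(h-1)/2}z_1^j,\qquad \eta=\frac1h\,z_1^{-(h-1)/2}\,\nu^{[h]}.
\]
Then $\eta\in\cI$, $\bar\eta=(z-1)\bar U$, and $\|\eta\|\le h^{-1/2}\|\nu\|$. Fix $h$ so large that $\|\eta\|<1/2$. Let $|\eta|$ be the series with coefficients $|\eta_x|$, and define
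\[
\rho=\sum_{i\ge0}(2|\eta|)^i,\qquad \mu_0=\rho\,U^2,\qquad \mu_1=\rho\,U(U+\eta).
\]
All three have finite norm, $\mu_0$ is nonnegative and nonzero, and \eqref{eq:goal} holds. Coefficient by coefficient, $\rho\ge2\rho|\eta|$. Also $U^2\ge U/2$, because the coefficient of $z_1^j$ in $U^2$ is $(h-|j|)/h^2$ for $|j|<h$. Hence
\[
\mu_1\ge U\big(\rho/2-\rho|\eta|\big)\ge0 .
\]

\emph{Step 3: coupling.} By \eqref{eq:goal}, the two measures have equal mass. Normalize them to probability laws. A finite moment of order $1/2$ on $\Z^n$ implies finite entropy, by comparison with the law proportional to $(1+|x|_1)^{-n-1}$. Draw an integer $\phi$ from $\bar\mu_0$. For $c=0,1$, draw $\alpha^c$ from $\mu_c$ conditioned on having coordinate sum $\phi+c$. This gives (i). By \eqref{eq:goal}, $\alpha^c$ has law $\mu_c$, and (ii) follows.
\end{IEEEproof}

For an entry with binary expansion $\theta=\sum_j2^jc_j$, place $\lceil\log q\rceil$ independent pairs $(\alpha^{0,j},\alpha^{1,j})$ in the key and set $\alpha=\sum_j2^j\alpha^{c_j,j}$. The coordinates of $\alpha$ add up to $\theta+\phi$, where $\phi$ depends only on the key. The joint law of any $n-1$ coordinates does not depend on $\theta$. The key has entropy $O_n(\log q)$.

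\subsubsection{General Scheme}
We give a scheme for each of the two corners of \eqref{eq:outer2}.

\emph{Scheme I (least relay rate).} This is a linear scheme in the style of \cite{ye,weng}, over a ring. Take $e=\lceil\log K\rceil$. By the Chinese remainder theorem, there is a monic polynomial $f$ of degree $e$ that is irreducible modulo every prime factor of $N$. Let $\mathbb A=\Z_N[z]/(f)$, and let $\xi_1,\dots,\xi_K\in\mathbb A$ be distinct polynomials of degree less than $e$ with coefficients in $\{0,1\}$. Their differences are nonzero modulo every prime factor of $N$, so they are units. Square Vandermonde matrices in these points are therefore invertible. Define
\[
\cL=\Big\{y\in\mathbb A^K:\sum_m\xi_m^jy_m=0\text{ for }0\le j<s\Big\},\qquad Dy=\Big(\sum_m\xi_m^jy_m\Big)_{s\le j<d}.
\]
Let $L=er$ and regard $\Theta_k$ as an element of $\mathbb A^r$. Client $k$ computes the unique $x_k\in\cL$ that is supported on $\cR_k$ and satisfies $Dx_k=\Theta_k$.

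The dealer draws $M$ uniformly from $\cL\cap\ker D$, and independent uniform polynomials $\psi_1,\dots,\psi_{d-1}$ of degree less than $t$ over $\mathbb A$. For $i<d$, the $i$th client of relay $m$ receives the pad $\psi_i(\xi_m)$. The last client receives the pad $M_m-\sum_i\psi_i(\xi_m)$. The message $X_{m,k}$ is $x_k(m)$ plus the pad, and each relay adds its incoming messages. Thus $Y=M+\sum_kx_k$.

\emph{Scheme II (least client rate, for $t<r$).} Let
\[
L=\ell=t+(r-t)d .
\]
Each relay will send $d$ symbols, in positions $0,\dots,d-1$. We say that client $k$ \emph{owns} position $m-k$ at relay $m\in\cR_k$. Every position has exactly one owner.

Cut the cycle of relays into arcs of lengths between $d$ and $2d-1$, and let the colour $\chi(m)\in[2d]$ be the place of $m$ in its arc. The relays in any $\cR_k$ then have distinct colours. For $y=(y_m)_m$, where each $y_m$ has $d$ positions, define
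\[
\cL=\Big\{y:\sum_m\chi(m)^jy_m=0\text{ for }0\le j<s\Big\},\qquad Dy=\sum_mD_{\chi(m)}y_m .
\]
The matrices $D_1,\dots,D_{2d}\in\Z^{\ell\times d}$ are chosen as follows.

For each $t$-subset $C\subset\cR_k$, let $\cL_{k,C}$ consist of the rational vectors of $\cL$ that are supported on $\cR_k$ and that, at every relay in $C$, vanish outside the position owned by $k$. Its dimension is at least $t+(d-t)d-sd=\ell$. Since the colours on $\cR_k$ are distinct, a generic choice of the matrices makes $D$ map $\cL_{k,C}$ onto $\mathbb Q^\ell$. This condition depends only on the sequence of colours on $\cR_k$ and on the offsets $C-k$. There are finitely many possibilities, and their list does not depend on $K$. So one integer choice works for all of them. Clearing denominators gives a positive integer $\gamma=O_d(1)$ and integer matrices $Q_{k,C}$, with columns in $\cL_{k,C}$, such that
\begin{equation}\label{eq:inverse}
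DQ_{k,C}=\gamma I_\ell .
\end{equation}
Choose a prime $p>\max\{N,\gamma,2d\}$ with $\log p=\log N+O_d(1)$. From now on, read $\cL$, $D$ and $Q_{k,C}$ over $\mathbb F_p$.

Client $k$ applies Lemma~\ref{lem:many}, with $n=\binom dt$, to each entry of its input. It obtains shares $\alpha_{k,C}\in\Z^\ell$, indexed by the $t$-subsets of $\cR_k$, with $\sum_C\alpha_{k,C}=\Theta_k+\phi_k$. It computes
\[
x_k=\sum_CQ_{k,C}\,\alpha_{k,C}\in\cL .
\]
The dealer draws $M$ uniformly from $\{y\in\cL:Dy=-\gamma\sum_k\phi_k\}$, which is nonempty by \eqref{eq:inverse}. Each symbol of $M$ is given to the owner of its position. The message $X_{m,k}\in\mathbb F_p^d$ is $x_k(m)$ with that symbol added in the position owned by $k$. The other $d-1$ positions are sent unmasked. Each relay adds its incoming messages, so again $Y=M+\sum_kx_k$.

\subsubsection{Achievability Proof}
Set $\gamma=1$ in Scheme I. Fix the input, and condition on the polynomials $\psi_i$ or on the splitting keys. In both schemes,
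\begin{equation}\label{eq:coset}
Y\text{ is then uniform on }\{y\in\cL:Dy=\gamma\Theta_+\}.
\end{equation}
In Scheme I, the $s$ Vandermonde checks that define $\cL$ recover the missing $Y_m$. In Scheme II, both the checks and $D$ involve only the sums of $Y_m$ over the colour classes. At most $s$ of these sums are missing, and the checks recover them. The server therefore obtains $DY$, and hence $\Theta_+$.

\textit{Server Security:} Let $|\cT|\le t$. In Scheme I, the first $d-1$ messages into each relay of $\cT$ are jointly uniform, and by \eqref{eq:coset} they are independent of $Y$. These messages and $Y$ determine the rest of the view.

In Scheme II, choose for each $k$ a $t$-set $C_k$ with $\cT\cap\cR_k\subseteq C_k\subset\cR_k$. By the definition of $\cL_{k,C_k}$, the unmasked symbols that client $k$ sends to $\cT$ do not involve $\alpha_{k,C_k}$. By Lemma~\ref{lem:many} and the independence of the splitting keys, the joint law of all unmasked symbols seen by $\cT$ does not depend on the input. By \eqref{eq:coset}, they are independent of $Y$. Each masked symbol at a relay $m\in\cT$ equals a symbol of $Y_m$ minus the unmasked symbols in the same position, so it adds nothing to the view. Hence \eqref{eq:server} holds for both schemes.

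\textit{Relay Security:} Since $t\ge1$, the law of $X_m$ depends only on $\Theta_+$. Since $d<K$, some client is not connected to relay $m$. Lemma~\ref{lem:blind} below now gives \eqref{eq:relay}.

\textit{Metrics:} Scheme I has
\[
R_1\le\frac dr\log N,\qquad R_2\le\frac1r\log N,\qquad R_\Sigma\le\frac{K+d^2}{r}\log N\le K\Big(\frac{\log N}r+d^2\log q\Big).
\]
In Scheme II, $X_{m,k}$ consists of one masked symbol and a function of shares whose entropy is $O_d(\log q)$. Both $Y$ and $M$ have $Kd$ symbols. So each of $R_1$, $R_2$ and $R_\Sigma/K$ is at most $\frac d\ell\log N+O_d(\log q)$.

Now let a triple satisfy \eqref{eq:outer2}, and suppose $t<r$. The points $(\frac dr,\frac1r)\log N$ and $(\frac d\ell,\frac d\ell)\log N$ both lie on the line $\frac tdx+(r-t)y=\log N$. Put $y=\min\{R_0,\frac d\ell\log N\}$, which is at least $\frac1r\log N$, and let $(x,y)$ be the corresponding point on the segment between them. If $y=R_0$, then $x\le R_1$ by \eqref{eq:outer2}. Otherwise $x=y\le R_0\le R_1$. When $t=r$, take instead the point of Scheme I, which also has $x\le R_1$ and $y\le R_0$.

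Time sharing achieves client rate $x$, relay rate $y$ and source key rate $Ky$, up to $O_d(\log q)$ per node. Finally, $y\le R_2$ and
\[
Ky=(K-d)y+dy\le R_\Sigma+d^2\log N\le R_\Sigma+Kd^2\log q .
\]
This proves the achievability claims of Theorem~\ref{thm:two}.

\section{Converse}
The proof rests on the fact that a secure view which misses one client reveals nothing about the sum.

\begin{lemma}\label{lem:blind}
Let $V$ be a function of the keys and of $(\Theta_j)_{j\ne k}$. If the law of $V$ depends on the input only through $\Theta_+$, then it is the same for all inputs.
\end{lemma}
\begin{IEEEproof}
Take a value of the sum whose $l$th entry is less than $N-1$. Some input with this sum has $\Theta_k(l)<q-1$. Increasing $\Theta_k(l)$ by one leaves $V$ unchanged. So neighbouring points of $\{0,\dots,N-1\}^L$ give the same law, and this grid is connected.
\end{IEEEproof}

Correctness, security and the rates do not depend on the input distribution. We may therefore use correlated inputs for which $\Theta_+$ is uniform on $\{0,\dots,N-1\}^L$. Under this distribution, define
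\[
h_m=H\big(Y_m\,\big|\,Y_{m-(K-d)},\dots,Y_{m-1}\big),\qquad h=\frac1{KL}\sum_mh_m .
\]
Let $O_k=[K]\setminus\cR_k$. This is the set of the $K-d$ relays that precede relay $k$.

\subsubsection{Proof of $h\le\min\{R_1,R_2,R_\Sigma/(K-d)\}$}
Since $h_m\le H(Y_m)\le\sum_kH(X_{m,k})$, we have $h\le R_2$ and $h\le R_1$. By Lemma~\ref{lem:blind}, $Y_{O_k}$ is independent of $\Theta$. The chain rule gives
\[
\sum_{m\in O_k}h_m\le H(Y_{O_k})=H(Y_{O_k}\mid\Theta)\le H(S_1,\dots,S_K).
\]
Averaging over $k$ yields $(K-d)h\le R_\Sigma$. By subadditivity, also $(K-d)h\le KR_S$.

\subsubsection{Proof of $\frac{\tau}{d}R_1+(r-\tau)h\ge\log N$ for $0\le\tau\le t$}
Let $I$ consist of the $\tau$ offsets $i\in\{0,\dots,d-1\}$ with the smallest values of $\sum_kH(X_{k+i,k})$. Let $I'$ consist of the first $r-\tau$ offsets outside $I$. For a client $k$, put
\[
V=\Big(Y_{O_k},\ (X_{m,j})_{m\in k+I,\ j\in\cU_m\setminus\{k\}}\Big).
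\]
By \eqref{eq:server} and Lemma~\ref{lem:blind}, $V$ is independent of $\Theta_+$. Together with $(X_{k+i,k})_{i\in I}$, it determines $Y_{k+I}$. Adding $Y_{k+I'}$ gives $K-d+r=K-s$ relay messages, which determine $\Theta_+$. Therefore
\begin{align}
L\log N=H(\Theta_+\mid V)
&\le\sum_{i\in I}H(X_{k+i,k})+H\big(Y_{k+I'}\,\big|\,Y_{O_k},Y_{k+I}\big)\notag\\
&\le\sum_{i\in I}H(X_{k+i,k})+\sum_{i\in I'}h_{k+i}.\label{eq:cut}
\end{align}
For the last step, apply the chain rule in increasing order of $i\in I'$. Every offset below $i$ lies in $I\cup I'$, so the conditioning includes the $K-d$ relays that precede $k+i$. Summing \eqref{eq:cut} over $k$ and using the choice of $I$ proves the claim.

The cases $\tau=0$ and $\tau=t$, combined with the first step, give \eqref{eq:outer2}. The case $\tau=0$ also gives every bound in \eqref{eq:outer1} that involves $N$.

\subsubsection{Proof of $R_1\ge\frac dr\log q$}
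Now let $\Theta_k$ be uniform and fix the other inputs. Given all the keys, any $r$ of client $k$'s messages determine $K-s$ relay messages, and hence $\Theta_k$. Their entropies thus add up to at least $L\log q$. Averaging over the $r$-subsets of $\cR_k$ gives $\sum_mH(X_{m,k})\ge\frac drL\log q$. This completes the proofs of both theorems.

\section{Conclusion}
In the cyclic network with $d<K$, exact integer aggregation requires relay rate $\frac1{d-s}\log N$ under any scheme. For fixed $d$ and $q$, and without collusion, the clients need only a constant number of bits more than this, whereas linear schemes make them pay $d$ times as much. The saving shrinks as relays collude with the server, and it disappears when $d-s$ of them do. We have not determined the additive constants, the individual key rate under collusion, or the effect of colluding clients.

\end{document}
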